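# SWITCHED ESTIMATING EQUATIONS AND MINIMAX BOUNDS FOR SUBGROUP EFFECTS IN LONGITUDINAL BINARY DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subgrouping methods for longitudinal binary data are usually judged against an oracle that knows the subgroups and solves generalized estimating equations (GEE). We determine how far this benchmark can be improved when the logistic means and a common correlation matrix are correctly specified, while higher moments are arbitrary. Recoding a subject's $n$ responses as agreements with one pivot visit gives a new GEE that still requires only two moments. Suppose that the subgroups and the correlation matrix are known, there are finitely many designs, and the means and correlations stay away from the boundary of their feasible range. We prove that no estimator reduces the worst-case large-sample variance of the best such GEE by more than a factor of order $(\log n)^2\log\log n$. An example with one binary covariate attains this factor. We then consider an intercept, a balanced binary exposure, a positive exchangeable correlation, and finitely many subgroups of comparable sizes. For $N\to\infty$ subjects with $N/n\to0$, we give an estimator that knows neither the subgroups nor the correlation coefficient and converges at the rate $(Nn)^{-1/2}$. The oracle GEE converges at the rate $N^{-1/2}$, except at two values of the effect.

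*Key words and phrases:* Cut polytope, exchangeable correlation, least favorable information, oracle estimator, quasi-likelihood, subgroup identification.

## 1. Introduction

Consumer panels record long sequences of binary purchase decisions, and different segments of customers may respond differently to a promotion. Joint distributions for such sequences are hard to specify. Zhu, Tang and Qu (2021) therefore modeled only the means and correlations, and combined a quasi-likelihood with a pairwise fusion penalty. They showed that, for a fixed number of subjects and a growing number of visits, a local minimizer recovers the segments. Their estimator thus inherits the convergence rate of the oracle GEE, which is given the true membership. This study asks whether the same two moments support a better rate, and where the improvement stops.

The oracle GEE remains the standard benchmark. Its theory goes back to Liang and Zeger (1986), and to Xie and Yang (2003) for large clusters. Ito and Sugasawa (2023) obtained the oracle limiting distribution for a grouped GEE with a growing number of subjects, and Sugasawa and Hui (2026) built mixtures from first-order estimating equations. If only the means are restricted, the GEE with the true covariance is efficient (Chamberlain (1987)). However, a common correlation matrix is a further restriction, and it is informative because binary variances depend on the regression parameters.

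Quadratic estimating functions can use this information (Crowder (1987); Zhao and Prentice (1990); Liang, Zeger and Qaqish (1992)). Their optimal weights and variances depend on third and fourth moments, as do the scalar information bounds of Stein and Nossek (2017). Chaganty and Joe (2004) compared the GEE with maximum likelihood under a fully specified model. None of these results identifies the precision that can be guaranteed over all binary distributions with the specified means and correlations.

We answer this question using switching, a symmetry of the cut polytope (Barahona and Mahjoub (1986)). It shows that the ordinary GEE is one of $n+1$ estimating equations whose variances are determined by two moments. The closest result that we know is due to Matsumoto (2005), in quantum estimation. For distributions on the unit sphere with second-moment matrix $M(\theta)$, he showed that the smallest Fisher information is the trace of $\dot MM^{-1}\dot M$. On the binary cube, we show that it is the largest diagonal entry of this matrix, up to a sharp logarithmic factor. The usual quasi-information is one particular diagonal entry.

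We obtain three main results. First, under the conditions of Section 2, the switched GEE is minimax within a factor of order $(\log n)^2\log\log n$. Second, this factor is attained. Third, in a display model with exchangeable correlation, the oracle GEE loses a factor of order $n$ in variance. When $N\to\infty$ and $N/n\to0$, this loss can be recovered without knowing the subgroups.

Section 2 describes the model. Section 3 presents the switched equations and the minimax bounds, and Section 4 treats the display model. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material, which follows Section 5.

## 2. A Two-Moment Model Framework

Let $Y_1,\ldots,Y_N\in\{0,1\}^n$ be independent. Subject $i$ belongs to subgroup $G(i)\in\{1,\ldots,K\}$, and

$$
E(Y_{ij})=\mu_{ij}(\eta)=h(X_{ij}\gamma_{G(i)}+Z_{ij}\alpha),\qquad 
\operatorname{Cov}(Y_i)=\Sigma_i(\eta)=A_i^{1/2}RA_i^{1/2}. \tag{2.1}
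$$

Here, $h$ is the inverse logit, the covariates are nonrandom, $\eta=(\gamma_1^T,\ldots,\gamma_K^T,\alpha^T)^T$, and $A_i=\operatorname{diag}(s_{ij}^2)$ with $s_{ij}^2=\mu_{ij}(1-\mu_{ij})$. The correlation matrix $R$ does not depend on $\eta$. The distributions are otherwise arbitrary and may differ between subjects.

Until Section 4.2, both $G$ and $R$ are known. We impose the following conditions at the true value $\eta^0$.

**(D1):** The subjects fall into a fixed finite number of strata $g$, with a common design and subgroup in each stratum. The stratum proportions converge to $f_g>0$, and the stacked design matrix for $\eta$ has full column rank.

**(D2):** $\sigma\le\mu_{gj}(\eta^0)\le1-\sigma$ for all $g$ and $j$, where $\sigma>0$.

**(D3):** $R=(1-\varepsilon)R'+\varepsilon I$ for some $\varepsilon\in(0,1)$, where, for each $g$, some binary vector has mean $\mu_g(\eta^0)$ and correlation matrix $R'$.

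Condition (D3) says that the correlations could be inflated slightly and remain feasible. It allows the largest eigenvalue $\lambda_{\max}(R)$ to be of order $n$.

For example, suppose that a subject's linear predictors lie in $[\tau_-,\tau_+]$. Let $W$ have mean zero and take the two values $-e^{\tau_-/2}$ and $e^{-\tau_+/2}$. Conditionally independent responses with probabilities $\mu_j+s_jW$ then have exchangeable correlation $e^{-(\tau_+-\tau_-)/2}$, and shrinking $W$ gives any smaller positive value. Thus, (D3) holds for every positive exchangeable correlation strictly below the Fréchet bound.

## 3. Methodology and Theory

### 3.1. A switching approach

For one subject, put $z_0=1$ and $z_j=2Y_j-1$ for $1\le j\le n$. The positive-definite matrix $M(\eta)=E(zz^T)$ is determined by (2.1). For a *pivot* $j\in\{0,\ldots,n\}$, define the switched response

$$z^{(j)}=(z_jz_l)_{l\ne j}\in\{-1,1\}^n .$$

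Because $(z_jz_l)(z_jz_{l'})=z_lz_{l'}$, its mean and covariance are

$$m^{(j)}=(M_{jl})_{l\ne j},\qquad \Omega^{(j)}=(M_{ll'}-M_{jl}M_{jl'})_{l,l'\ne j}.$$

No third or fourth moment appears, although $z^{(j)}$ is quadratic in the data.

Assign a pivot $j(i)$ to each subject, and let $D_i^{(j)}=\partial m_i^{(j)}/\partial\eta^T$. The *switched GEE* is

$$
\sum_{i=1}^N \{D_i^{(j(i))}\}^T\{\Omega_i^{(j(i))}\}^{-1}\{z_i^{(j(i))}-m_i^{(j(i))}(\eta)\}=0. \tag{3.1}
$$

Taking $j(i)=0$ for every $i$ gives the oracle GEE with the true correlation.

### 3.2. Implementation

Let $\mathcal I_{gj}=\{D_g^{(j)}\}^T\{\Omega_g^{(j)}\}^{-1}D_g^{(j)}$, evaluated at $\eta^0$. If a limiting proportion $\pi_{gj}$ of stratum $g$ receives pivot $j$, the total information is $\mathcal I(\pi)=\sum_{g,j}f_g\pi_{gj}\mathcal I_{gj}$. For a contrast $c^T\eta$, define

$$
V_{\rm GEE}=c^T\Big(\sum_gf_g\mathcal I_{g0}\Big)^{-1}c,\qquad 
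V_{\rm SW}=\inf_\pi c^T\mathcal I(\pi)^{-1}c,
$$

where the infimum is over $\pi$ with $\mathcal I(\pi)$ nonsingular. Choosing $\pi$ is a convex design problem. In practice it would be solved at a pilot estimate; our theory treats the pivots as nonrandom.

**Proposition 1.** *Suppose that (D1)–(D3) hold, $n$ is fixed, and $\mathcal I(\pi)$ is nonsingular. Under any distributions satisfying (2.1) at $\eta^0$, with probability tending to one, (3.1) has a root $\hat\eta$ such that $\sqrt N(\hat\eta-\eta^0)\to\mathcal N(0,\mathcal I(\pi)^{-1})$ in distribution. Moreover,*

$$
V_{\rm SW}=\sup_{v\ne0}\frac{(c^Tv)^2}{\sum_gf_g\max_{0\le j\le n}v^T\mathcal I_{gj}v}. \tag{3.2}
$$

### 3.3. Theoretical properties

The best variance that any procedure can guarantee is the local minimax risk

$$
V^*=\lim_{B\to\infty}\liminf_{N\to\infty}\ \inf_{\hat\psi}\ \sup\ N\,E(\hat\psi-c^T\eta)^2 .
$$

The infimum is over all estimators. The supremum is over $\|\eta-\eta^0\|\le B/\sqrt N$ and all distributions satisfying (2.1) at $\eta$. Write $L_n=(\log n)^2\log\log n$.

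**Theorem 1.** *Suppose that (D1)–(D3) hold and $n\ge16$. There is a constant $C$, depending only on $\sigma$ and $\varepsilon$, such that for every contrast,*

$$
\max\left\{\frac{V_{\rm SW}}{CL_n},\ \frac{V_{\rm GEE}}{C\lambda_{\max}(R)}\right\}\le V^*\le V_{\rm SW}\le V_{\rm GEE}.
$$

Theorem 1 shows that the oracle GEE has the optimal order when $\lambda_{\max}(R)$ is bounded, as it is for a fixed AR(1) coefficient. Under stronger dependence, the possible gain is at most of order $n$. One pivot per subject captures all of this gain except a factor of order $L_n$. The constant does not depend on the design, the number of subgroups, or the dimension of $\eta$.

The next result shows that $L_n$ is the exact order.

**Theorem 2.** *For every sufficiently large $n$, there are $x\in\{0,1\}^n$ and a correlation matrix $R$ with the following property. The one-stratum model $\mu_j=h(\alpha+\gamma x_j)$ satisfies (D1)–(D3) at $\gamma^0=0$ and $h(\alpha^0)=1/4$, with $\sigma=1/4$ and $\varepsilon=1/2$. For the estimation of $\gamma$,*

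$$V^*\le C\,V_{\rm SW}/L_n,$$

*where $C$ is an absolute constant.*

**Remark 1.** The three factors in $L_n$ have separate sources. Realizing a covariance matrix by bounded vectors costs one factor $\log n$. Only a fraction of order $1/\log n$ of the covariance can always be rearranged freely, which costs a second. Finally, information can be carried by events of different rarity, and model (2.1) has room for order $\log\log n$ separate scales.

## 4. Application to an In-Store Display Model

Consider the marketing model of Zhu, Tang and Qu (2021, Section 5) without its time-lag covariate:

$$
\operatorname{logit}(\mu_{ij})=\alpha+\gamma_{G(i)}x_{ij},\qquad x_{ij}\in\{0,1\},\qquad R_{jl}=\rho\in(0,1)\quad(j\ne l). \tag{4.1}
$$

Here, $\alpha$, $\rho$, $K$, and the distinct effects $\gamma_1,\ldots,\gamma_K$ are fixed. We require the following balance condition.

**(D4):** Each subgroup contains at least a fixed positive fraction of the subjects. For each subject, the numbers $n_{i0}$ and $n_{i1}$ of visits without and with a display are at least a fixed positive fraction of $n$.

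Put $\tau_0=\alpha$, $\tau_k=\alpha+\gamma_k$, $\mu_{(k)}=h(\tau_k)$, and $s_{(k)}^2=\mu_{(k)}(1-\mu_{(k)})$. The quantity

$$\kappa_k=\rho\,(1/s_{(k)}-1/s_{(0)})^2$$

is positive unless $\gamma_k\in\{0,-2\alpha\}$.

### 4.1. Known membership

**Corollary 1.** *In model (4.1), suppose that (D1)–(D4) hold with a fixed $\varepsilon$, and that $\gamma_k\notin\{0,-2\alpha\}$. For the estimation of $\gamma_k$, we have $V_{\rm GEE}\ge\kappa_k$, whereas $V_{\rm SW}$ and $V^*$ are of exact order $1/n$ as $n\to\infty$.*

Thus, the largest gain permitted by Theorem 1 occurs under a standard correlation structure.

### 4.2. Unknown membership

Now let $G$, $K$, and $\rho$ be unknown. Let $a_i$ and $b_i$ be the purchase frequencies of subject $i$ without and with a display. The Pearson residual of a frequency $b$ at linear predictor $\tau$ is

$$e(b,\tau)=\frac{b-h(\tau)}{[h(\tau)\{1-h(\tau)\}]^{1/2}}=b\exp(-\tau/2)-(1-b)\exp(\tau/2).$$

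**Algorithm 1.**

1. Set $\tilde\alpha=\operatorname{logit}(N^{-1}\sum_ia_i)$, and solve $e(b_i,\tilde\alpha+\tilde\beta_i)=e(a_i,\tilde\alpha)$ for each $\tilde\beta_i$.
2. Sort the $\tilde\beta_i$, and form subgroups by cutting at each gap larger than $(N/n+1/N)^{1/4}$.
3. In subgroup $k$, fit the least squares line $\hat{\mathcal L}_k(a)$ of $b_i$ on $a_i$, and set
$$\hat\gamma_k=2\log\frac{\hat{\mathcal L}_k(1)}{1-\hat{\mathcal L}_k(0)} .$$

Undefined quantities are set to zero.

**Theorem 3.** *Suppose that (4.1) and (D4) hold, $N\to\infty$, and $N/n\to0$. Under any sequence of distributions with these means and correlations:*

*(i) Algorithm 1 recovers the true partition with probability tending to one. After matching labels, $\hat\gamma_k-\gamma_k=O_p\{(Nn)^{-1/2}\}$ for every $k$.*

*(ii) Any consistent root of the oracle GEE with the true correlation satisfies $\sqrt N(\hat\gamma_k^{or}-\gamma_k)\to\mathcal N(0,\kappa_k)$ in distribution.*

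*If (D3) also holds with a fixed $\varepsilon$, the rate in (i) is optimal. Specifically, for some $c_0>0$, there are two distributions in the model, with the same $G$, $\alpha$, and $\rho$, such that every estimator of $\gamma_k$ errs by at least $c_0(Nn)^{-1/2}$ with probability at least $1/4$ under one of them.*

**Remark 2.** If some $\kappa_k>0$, the information condition (C1) of Zhu, Tang and Qu (2021) fails here for every working correlation. Their normalized information matrix is dominated by the subject-wise quasi-information under the true correlation. The direction that moves each linear predictor by $1/s_{ij}$ has squared length of order $N$, but its quasi-information is only $N1^TR^{-1}1\le N/\rho$.

## 5. Discussion

For binary responses, two correctly specified moments can carry much more information than the quasi-likelihood uses. Under (D1)–(D3), switching extracts this information up to a factor of order $(\log n)^2\log\log n$, and this factor cannot be reduced in general.

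The improvement requires a correct correlation model. The ordinary GEE remains consistent under a misspecified working correlation, whereas (3.1) and Algorithm 1 need not. In addition, $V^*$ is a worst-case benchmark, so higher moments may permit further gains at a particular distribution. Theorems 1 and 2 let $N\to\infty$ for each $n$, with constants that are uniform in $n$. Our result for jointly growing $N$ and $n$ covers model (4.1) only. Extending it to general correlation matrices remains open.

## Supplementary Material

Throughout, $C$ may change from line to line, $\mathbf e_j$ is a coordinate vector, and $\preceq$ is the positive-semidefinite order.

### S1. Proof of Proposition 1 and an information identity

After division by $N$, the left side of (3.1) is a smooth function of $\eta$, the proportions of the stratum–pivot cells, and the cell sums of $z_i^{(j)}$ divided by $N$. It vanishes at $\eta^0$ when these sums equal their expectations. Its derivative in $\eta$ there tends to $-\mathcal I(\pi)$. The summands of (3.1) are independent and bounded, with covariances $\mathcal I_{gj}$. The implicit function theorem and the Lindeberg theorem give the first assertion.

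The function $2c^Tv-v^T\mathcal I(\pi)v$ is concave in $v$ and affine in $\pi$, and $\pi$ ranges over a compact convex set. By the minimax theorem (Sion (1958)),

$$
\inf_\pi\sup_v\{2c^Tv-v^T\mathcal I(\pi)v\}=\sup_v\Big\{2c^Tv-\sum_gf_g\max_jv^T\mathcal I_{gj}v\Big\}.
$$

Moving an arbitrarily small proportion of each stratum to pivot zero makes $\mathcal I(\pi)$ nonsingular, so the left side is $V_{\rm SW}$. Optimizing over the length of $v$ gives (3.2). ∎

Now fix a stratum and a direction $v$. A dot denotes the derivative along $\eta^0+\theta v$ at $\theta=0$. Put $I_j=v^T\mathcal I_{gj}v$ and $I_*=\max_{0\le j\le n}I_j$.

The matrix $\Omega^{(j)}$ is the Schur complement of $M_{jj}=1$, and $\dot M_{jj}=0$. Hence, $I_j=(\dot MM^{-1}\dot M)_{jj}$. In the basis $(1,Y-\mu(\eta^0))$, the matrices $M$ and $\dot M$ become

$$\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix},\qquad \begin{pmatrix}0&\dot\mu^T\\ \dot\mu&\dot\Sigma\end{pmatrix},$$

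and $z_j$ has coefficients $(2\mu_j-1,2\mathbf e_j)$ for $j\ge1$. Therefore,

$$
I_0=\dot\mu^T\Sigma^{-1}\dot\mu,\qquad I_j=4\dot\mu_j^2+\big\|\Sigma^{-1/2}\{(2\mu_j-1)\dot\mu+2\dot\Sigma\mathbf e_j\}\big\|^2. \tag{S.1}
$$

By (2.1), $\dot\Sigma=\Lambda\Sigma+\Sigma\Lambda$, where $\Lambda=\operatorname{diag}(\lambda_j)$ and $\lambda_j=\dot\mu_j(1-2\mu_j)/(2s_j^2)$. The Cauchy–Schwarz inequality gives $\dot\mu\dot\mu^T\preceq I_0\Sigma$. In particular,

$$
\dot\mu_j^2\le I_0s_j^2,\qquad \|\Sigma^{-1/2}\Sigma\Lambda\mathbf e_j\|=|\lambda_j|s_j\le\tfrac12\sqrt{I_0}. \tag{S.2}
$$

The triangle inequality in (S.1) now yields

$$
\|\Sigma^{-1/2}\Lambda\Sigma\mathbf e_j\|\le\tfrac32\sqrt{I_*}. \tag{S.3}
$$

### S2. Proof of Theorem 1

The first lemma is a form of the Gaussian rounding argument of Nemirovski, Roos and Terlaky (1999) and Charikar and Wirth (2004).

**Lemma 1.** *For every positive-semidefinite $n\times n$ matrix $\Xi$ and every $\sigma>0$, there is a symmetric measure $\nu$ on $[-\sigma,\sigma]^n$ with $\int uu^Td\nu=\Xi$ and total mass at most $C\sigma^{-2}\log(2n)\max_j\Xi_{jj}$, where $C$ is absolute.*

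*Proof.* For $\zeta\sim\mathcal N(0,\Xi)$, define

$$\nu(\cdot)=\sigma^{-2}E\big[\|\zeta\|_\infty^2\,1\{\sigma\zeta/\|\zeta\|_\infty\in\cdot\}\big].$$

Its second moment is $\Xi$, and the Gaussian maximal inequality bounds its mass. ∎

Any larger mass can be obtained by adding an atom at zero, which we call padding. In the rest of S2, constants depend only on $\sigma$ and $\varepsilon$.

**Lemma 2.** *For each stratum and direction, there is a smooth family of strictly positive distributions on $\{0,1\}^n$ that satisfies (2.1) at $\eta^0+\theta v$ for small $|\theta|$, and whose Fisher information at zero is at most $CL_nI_*$. There is another such family with information at most $C\lambda_{\max}(R)I_0$.*

*Proof.* Let $Y'$ be the binary vector in (D3). For the second family, draw the $Y_j$ independently given $Y'$, with success probabilities

$$
\mu_j(\theta)+\sqrt{1-\varepsilon}\;s_j(\theta)\,\frac{Y'_j-\mu_j(0)}{s_j(0)}. \tag{S.4}
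$$

This gives the required moments. At zero, these probabilities lie in $[\sigma\varepsilon/2,1-\sigma\varepsilon/2]$, and their derivatives are bounded by $C|\dot\mu_j|$. The information in $(Y',Y)$, and hence that in $Y$, is at most $C\|\dot\mu\|^2\le C\lambda_{\max}(R)I_0$.

If $\dot\mu=0$, this family also proves the first assertion. Otherwise, rescale $v$ so that $I_*=1$.

*Step 1: decomposition into scales.* Take a singular value decomposition $\Sigma^{-1/2}\Lambda\Sigma^{1/2}=\sum_{k=1}^nt_ko_k'o_k^T$, with orthonormal bases $(o_k)$ and $(o_k')$. Set $a_k=\Sigma^{1/2}o_k$ and $b_k=\Sigma^{1/2}o_k'$. Then

$$
\sum_ka_ka_k^T=\sum_kb_kb_k^T=\Sigma,\qquad \Lambda a_k=t_kb_k,\qquad \dot\Sigma=\sum_kt_k(a_kb_k^T+b_ka_k^T).
$$

By (S.2) and (S.3), for every $j$,

$$
\sum_kt_k^2a_{kj}^2\le\tfrac94,\qquad \sum_kt_k^4b_{kj}^2=\lambda_j^2\sum_kt_k^2a_{kj}^2\le C. \tag{S.5}
$$

Because $(\varepsilon\sigma/2)I\preceq\Sigma\preceq nI$ and $\|\Lambda\|\le C$, we also have $t_k\le C\sqrt n$.

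Put $T_r=2^{2^r}$. Let class $0$ contain the indices with $t_k\le2$, and let class $r\ge1$ contain those with $\sqrt{T_r}<t_k\le T_r$. At most $C\log\log n$ classes are nonempty. For these, define

$$\Xi_r^\pm=\sum_{k\in\text{class }r}(b_k\pm t_ka_k/T_r)(b_k\pm t_ka_k/T_r)^T .$$

Then

$$
\max_j(\Xi_r^\pm)_{jj}\le\frac{C}{T_r^2},\qquad 
\sum_r(\Xi_r^++\Xi_r^-)\preceq4\Sigma,\qquad 
\sum_rT_r(\Xi_r^+-\Xi_r^-)=2\dot\Sigma. \tag{S.6}
$$

The first bound follows from (S.5), using $t_k^4>T_r^2$ when $r\ge1$, and $\sum_kb_{kj}^2\le1/4$ when $r=0$. The other two follow by expansion.

*Step 2: a latent distribution with a score.* Let $\delta=1/(C_1\log n)$, where $C_1$ is large. We construct the distribution of a pair $(u,\varphi)\in\mathbb R^n\times\mathbb R$ as the sum of four parts.

1. For each class and sign, use Lemma 1 with second moment $\delta\Xi_r^\pm/8$. Pad both signs to the same mass, $C\delta\log n/T_r^2$, and set $\varphi=\pm4T_r/\delta$.
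2. Place mass $\delta\|\dot\mu\|_\infty^2/(4\sigma^2)$ at each of $u=\pm\sigma\dot\mu/\|\dot\mu\|_\infty$, and set $\varphi=\pm2\sigma/(\delta\|\dot\mu\|_\infty)$. Together, these atoms have second moment $\delta\dot\mu\dot\mu^T/2\preceq\delta\Sigma/2$.
3. The first two parts have total second moment at most $\delta\Sigma$. Use Lemma 1 to supply the difference from $\delta\Sigma$, with $\varphi=0$. The three parts have mass at most $C\delta\log n$, which is below $\varepsilon$ for large $C_1$. Pad this part so that their total mass is exactly $\varepsilon$.
4. With the remaining mass $1-\varepsilon$, take $u=\sqrt{1-\delta}\,(Y'-\mu)$ and $\varphi=0$.

By construction, $Eu=0$, and $Eu_ju_l=\delta\Sigma_{jl}+(1-\delta)\Sigma_{jl}=\Sigma_{jl}$ for $j\ne l$. Symmetry and (S.6) give

$$E\varphi=0,\qquad E(\varphi u)=\dot\mu,\qquad E(\varphi uu^T)=\dot\Sigma.$$

Each class contributes at most $C\log n/\delta$ to $E\varphi^2$, and the two atoms contribute $2/\delta$. Hence, $E\varphi^2\le CL_n$.

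*Step 3: binary responses.* Given $(u,\varphi)$, draw independent $Y_j\sim\operatorname{Bernoulli}(\mu_j+u_j)$. These probabilities lie in $[0,1]$, and they lie in $(0,1)$ on the fourth part. Thus, the distribution $p$ of $Y$ is strictly positive. It has mean $\mu$ and covariance $\Sigma$, because binary variances are determined by the means.

Put $\dot p(y)=E[\varphi1\{Y=y\}]$. By Jensen's inequality, $\sum_y\dot p(y)^2/p(y)\le E\varphi^2$. The family $p+\theta\dot p$ gives the required expectations of

$$1,\qquad y_j-\mu_j,\qquad (y_j-\mu_j)(y_l-\mu_l)\quad(j<l),$$

up to smooth errors of order $\theta^2$. These functions are linearly independent on $\{0,1\}^n$. A fixed linear right inverse of the moment map therefore supplies a smooth $O(\theta^2)$ correction that removes the errors. The corrected family is positive for small $|\theta|$, and its derivative at zero is still $\dot p$. ∎

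*Proof of Theorem 1.* Fix $v\ne0$, and use a family from Lemma 2 in each stratum, with information $J_g$ at zero. Take a squared-cosine prior on $|\theta|\le B/(\|v\|\sqrt N)$. Its Fisher information is $CN\|v\|^2/B^2$.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk below by $(c^Tv)^2$ divided by the sum of the prior information and the average sample information. Letting $N\to\infty$ and then $B\to\infty$ gives

$$V^*\ge(c^Tv)^2\Big/\sum_gf_gJ_g .$$

Maximize over $v$. The first family and (3.2) give $V^*\ge V_{\rm SW}/(CL_n)$. The second gives $V^*\ge V_{\rm GEE}/\{C\lambda_{\max}(R)\}$.

For the upper bound, take one Fisher scoring step for (3.1) from $\eta^0$. This estimator is affine in the switched responses, so its mean and variance depend only on $\eta$. Uniformly over $\|\eta-\eta^0\|\le B/\sqrt N$, its bias for $c^T\eta$ is $O(1/N)$, and $N$ times its variance tends to $c^T\mathcal I(\pi)^{-1}c$. Hence, $V^*\le V_{\rm SW}$. Choosing pivot zero gives $V_{\rm SW}\le V_{\rm GEE}$. ∎

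### S3. Proof of Theorem 2

Notation introduced here is local to S3, and all constants are absolute. Let $\ell$ be a large integer. We use two published results.

- **Montgomery-Smith (1990).** Put $\|\xi\|_{(\ell)}=\min\{\|a\|_1+\sqrt\ell\|b\|:a+b=\xi\}$. There is an absolute $C_0$ such that a uniform sign vector $\zeta$ satisfies $P(\zeta^T\xi>\|\xi\|_{(\ell)}/C_0)\ge e^{-C_0\ell}/C_0$ for every $\xi\ne0$.
- **Haussler and Welzl (1987).** For $0<\epsilon<1/2$, an independent sample of size $C(m/\epsilon)\log(m/\epsilon)$ from a distribution on $\mathbb R^m$ meets every half-space of probability at least $\epsilon$, with probability at least $3/4$.

**Lemma 3.** *Let $t$ be a power of two with $\ell^2\le t\le e^\ell$, and put $k=t^6$ and $m=t^{12}$. There are a $k\times m$ matrix $U$ and a set $F\subset\mathbb R^m$ of size at most $e^{C\ell}$ such that:*

*(a) $U$ has unit columns, and $UU^T=(m/k)I$;*

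*(b) $\|f\|_\infty\le1$ and $\|Uf\|^2\le mt^2$ for every $f\in F$;*

*(c) if $|f^T\xi|\le1$ for every $f\in F$, then $\|\xi\|^2\le C$ and $\|\xi\|^2-\|U\xi\|^2\le C/\ell$.*

*Proof.* Sample $k$ distinct rows of a Hadamard matrix of order $m$, and divide them by $\sqrt k$. This gives (a). The matrix $Q=I-U^TU$ has zero diagonal. By Hoeffding's (1963) inequality for sampling without replacement and a union bound, the rows can be chosen so that

$$\max_{i,j}|Q_{ij}|\le(6\log m/k)^{1/2}\le1/(\ell t^2).$$

Put the columns of $\ell Q$ in $F$. Their entries are at most $t^{-2}$ in absolute value, so they satisfy (b).

Add $e^{C\ell}$ independent uniform sign vectors to $F$. Because $m\le e^{12\ell}$, the two cited results show that, with probability at least $3/4$, $\max_{f\in F}f^T\xi\ge\|\xi\|_{(\ell)}/C_0$ for every $\xi$. For a random sign vector $f$, each squared coordinate of $Uf$ exceeds $mt^2/k$ with probability at most $2e^{-t^2/2}\le2e^{-\ell^4/2}$. Thus, (b) also holds with probability at least $3/4$. Fix a choice with both properties.

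Under the hypothesis of (c), $\|Q\xi\|_\infty\le1/\ell$, and $\xi=a+b$ with $\|a\|_1\le C_0$ and $\|b\|^2\le C_0^2/\ell$. This bounds $\|\xi\|$. Since $Q\preceq I$,

$$\xi^TQ\xi=b^TQb+2a^TQ\xi-a^TQa\le(2C_0^2+2C_0)/\ell. \qquad ∎$$

*Step 1: linear forms.* Let $t_1$ be the smallest power of two that is at least $\ell^2$, and put $t_{r+1}=t_r^4$. Keep the scales $r=1,\ldots,\bar r$ with $t_r\le e^\ell$. Then $\bar r$ is of exact order $\log\ell$.

At each scale, take $U$ and $F$ from Lemma 3, and introduce variables $\xi\in\mathbb R^m$ and $w\in\mathbb R^k$. We omit the index $r$ where possible. The matrix $\Theta=(tk/m)U^T$ satisfies

$$
U\Theta=tI,\qquad \|\Theta w\|^2=t^2(k/m)\|w\|^2,\qquad \|\Theta^Tf\|^2\le k/t^2\quad(f\in F). \tag{S.7}
$$

Divide the coordinates of $w$ into $\lceil k/\ell\rceil$ blocks of size at most $\ell$. Let $\mathcal O$ be the union of $1/2$-nets of the unit spheres of these blocks, so that $|\mathcal O|\le k5^\ell$.

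Add two scalar variables $\omega_0$ and $\omega_1$, shared by all scales. Define two lists of linear forms, with $f\in F$ and $o\in\mathcal O$ ranging over all scales:

$$
\begin{aligned}
\text{exposed:}&\quad \omega_1,\qquad \omega_1+f^T(\xi+\Theta w);\\
\text{unexposed:}&\quad \omega_0,\qquad \omega_0+f^T\Theta w,\qquad \omega_0+(\sqrt k/t)\,o^Tw .
\end{aligned}
$$

Let $\mathbf z$ collect all the variables, and let $H\mathbf z$ be the vector of all $d\le e^{C\ell}$ forms. Each form involves at most one scale and has the shape

$$
\omega+f^T\xi+f'^Tw,\qquad \|f\|_\infty\le1,\quad\|f'\|^2\le k/t^2. \tag{S.8}
$$

Suppose that $\|H\mathbf z\|_\infty\le40$. Subtracting forms bounds every $|f^T\xi|$ by a constant. The nets bound the squared norm of each block of $w$ by $Ct^2/k$. By Lemma 3, for a suitable absolute constant $C_2$, at every scale,

$$
\|\xi\|^2\le C,\qquad \|w\|^2\le Ct^2/\ell,\qquad \Psi:=C_2/\ell+\|U\xi\|^2-\|\xi\|^2\ge0. \tag{S.9}
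$$

In particular, $H$ is injective, and its pseudoinverse satisfies $\|H^+\|\le e^{C\ell}$.

Let $X$ be the diagonal matrix indicating the exposed forms. Let $S$ send $(\omega_0,\omega_1)$ to $(0,\omega_1)$, and each $(\xi,w)$ to $(\xi+\Theta w,0)$. Inspection of the forms gives

$$XH=HS. \tag{S.10}$$

*Step 2: the model.* Take $\ell=\lfloor c_1\log n\rfloor$, with $c_1>0$ so small that each of the finitely many bounds of the form $e^{C\ell}/n$ below is $O(n^{-1/2})$. Assign the $n$ visits as evenly as possible to the $d$ forms, and put $x_j=1$ for visits assigned to exposed forms. Let $\tilde H$ repeat the rows of $H$ accordingly.

Let $\Gamma$ be diagonal, with entries $1$ for $\omega_0$ and $\omega_1$, $1/m$ for each coordinate of $\xi$, and $1/k$ for each coordinate of $w$. With $\kappa=1/20$, set

$$\Sigma=\kappa^2\tilde H\Gamma\tilde H^T+\Delta,\qquad R=(16/3)\Sigma,$$

where the diagonal matrix $\Delta$ makes $\Sigma_{jj}=3/16$. By (S.8), $1/8\le\Delta_{jj}\le3/16$.

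To verify (D3), take independent random signs $\omega_0,\omega_1$, and independent vectors $\xi$ uniform on the signed coordinate vectors. Their contribution to each form is at most $2$ in absolute value. The part of $H\Gamma H^T$ due to the variables $w$ has diagonal at most $\ell^{-4}$. By Lemma 1 and $\log(2d)\le C\ell$, this part is the covariance of a symmetric random vector in $[-1,1]^d$. Adding an independent copy of that vector gives a centered $u\in[-3,3]^d$ with covariance $H\Gamma H^T$.

Given $u$, draw independent responses, with probability $1/4+\sqrt2\kappa u_a$ at visits assigned to form $a$. They have mean $1/4$ and off-diagonal covariances $2\Sigma_{jl}$. Thus, (D3) holds with $\varepsilon=1/2$.

*Step 3: every pivot has bounded information.* In the direction $\dot\gamma=1$, $\dot\alpha=0$, we have $\dot\mu=(3/16)x$ and $\Lambda=\operatorname{diag}(x)/4$. Since $\Sigma\succeq\kappa^2\tilde H\Gamma\tilde H^T$,

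$$\|\Sigma^{-1/2}\tilde H\mathbf z\|\le\kappa^{-1}\|\Gamma^{-1/2}\mathbf z\|\quad\text{for every }\mathbf z .$$

The vector $x$ is the $\omega_1$ column of $\tilde H$, so $I_0\le C$. If $\tilde H_j^T$ is row $j$ of $\tilde H$, then (S.10) gives

$$4\Lambda\Sigma\mathbf e_j=\kappa^2\tilde HS\Gamma\tilde H_j+x_j\Delta_{jj}\mathbf e_j .$$

By (S.7) and (S.8),

$$\|\Gamma^{-1/2}S\Gamma\tilde H_j\|\le1+\|f\|/\sqrt m+\sqrt m\,\|\Theta f'\|/k\le3.$$

Together with $\Sigma\succeq I/8$, this shows that $\|\Sigma^{-1/2}\Lambda\Sigma\mathbf e_j\|\le C$. Equations (S.1) and (S.2) give $I_*\le C$. By (3.2),

$$V_{\rm SW}\ge1/C. \tag{S.11}$$

*Step 4: a quadratic statistic.* Let $\bar Y\in[0,1]^d$ contain the average response for each form. Put $\hat{\mathbf z}=\kappa^{-1}H^+(\bar Y-\tfrac14\mathbf 1)$, with components $\hat\xi_r$ and $\hat w_r$. Define

$$q_r=\hat w_r^TU_r\hat\xi_r,\qquad q=\sum_{r=1}^{\bar r}q_r/t_r .$$

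At every $(\alpha,\gamma)$, the mean of $\bar Y-\tfrac14\mathbf 1$ lies in the span of the $\omega_0$ and $\omega_1$ columns of $H$. Hence, $\hat\xi_r$ and $\hat w_r$ have mean zero.

Let $\varsigma_0$ and $\varsigma_1$ be the standard deviations of unexposed and exposed responses, divided by their common value at $\eta^0$. With $J=\varsigma_0I+(\varsigma_1-\varsigma_0)X$,

$$\operatorname{Cov}(\bar Y)=J(\kappa^2H\Gamma H^T+\bar\Delta)J,$$

where $\bar\Delta$ is diagonal with entries at most $d/n$. By (S.10), $J$ acts on the latent variables by sending $(\xi,w)$ to $(\varsigma_1\xi+(\varsigma_1-\varsigma_0)\Theta w,\ \varsigma_0w)$. Since $U\Theta=tI$,

$$Eq=\bar r\,\varsigma_0(\varsigma_1-\varsigma_0)+\mathcal R(\eta).$$

The remainder $\mathcal R$ comes from $\bar\Delta$, and its gradient at $\eta^0$ is $O(n^{-1/2})$. Thus, at $\eta^0$,

$$
\partial_\gamma Eq=\bar r/4+O(n^{-1/2}),\qquad \partial_\alpha Eq=O(n^{-1/2}). \tag{S.12}
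$$

*Step 5: its worst-case variance.* Take any binary distribution with the required moments at $\eta^0$. The residual $(I-HH^+)(\bar Y-\tfrac14\mathbf 1)$ has expected squared norm at most $d^2/n$. Let $\mathcal E$ be the event that its norm is at most one, so that $P(\mathcal E^c)\le d^2/n$.

On $\mathcal E$, we have $\|H\hat{\mathbf z}\|_\infty\le2/\kappa=40$, so (S.9) applies to $\hat{\mathbf z}$. Also, $\|\hat{\mathbf z}\|\le e^{C\ell}$ always. Therefore, $\mathcal E^c$ contributes $O(n^{-1/2})$ to the expectation of each polynomial considered below.

At each scale, $E\|\hat w\|^2$, $E\|\hat\xi\|^2$, and $E\|U\hat\xi\|^2$ all equal $1+O(n^{-1/2})$. It follows that $E(\Psi1_{\mathcal E})\le C/\ell$ and $E|q_r|\le2$. On $\mathcal E$, (S.9) gives

$$q_r^2\le\|\hat w\|^2(C+\Psi)\le C\|\hat w\|^2+Ct_r^2\Psi/\ell,\qquad |q_r|\le\|\hat w\|\sqrt{m/k}\,\|\hat\xi\|\le Ct_r^4 .$$

Consequently, for $r<r'$,

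$$\frac{E(q_r^21_{\mathcal E})}{t_r^2}\le\frac C{\ell^2},\qquad \frac{E(|q_rq_{r'}|1_{\mathcal E})}{t_rt_{r'}}\le\frac{Ct_r^3}{t_{r'}} .$$

Since $t_{r+1}=t_r^4$, the cross terms sum to at most $C/t_1\le C/\ell^2$. Hence,

$$Eq^2\le C\bar r/\ell^2. \tag{S.13}$$

Subtract an $O(n^{-1/2})$ multiple of one unexposed response from $q$, obtaining $\tilde q$ with $\partial_\alpha E\tilde q=0$ at $\eta^0$. This preserves (S.13) and the $\gamma$ derivative in (S.12). Estimate $\gamma$ by

$$\hat\psi=\frac{N^{-1}\sum_i\tilde q(Y_i)-E_{\eta^0}\tilde q}{\partial_\gamma E\tilde q\,|_{\eta^0}} .$$

Because $\tilde q$ is quadratic, its expectation is a smooth function of $\eta$ alone. The bias of $\hat\psi$ is therefore $O(\|\eta-\eta^0\|^2)$. The largest variance of $\tilde q$ allowed by (2.1) is upper semicontinuous in $\eta$, by compactness of the set of distributions on $\{0,1\}^n$. Thus,

$$V^*\le\frac{C\bar r/\ell^2}{\bar r^2}\le\frac C{L_n}.$$

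Together with (S.11), this proves Theorem 2. ∎

### S4. Proof of Corollary 1

The direction with $\dot\tau_l=1/s_{(l)}$ for $l=0,\ldots,K$ has $I_0=1^TR^{-1}1\le1/\rho$ in every stratum. It also has $\dot\gamma_k=1/s_{(k)}-1/s_{(0)}$. Therefore, $V_{\rm GEE}\ge\kappa_k$. Theorem 1 and $\lambda_{\max}(R)\le n$ give $V^*\ge1/(Cn)$.

For a subject in subgroup $k$, put $u=A_i^{-1/2}\{x_i/n_{i1}-(1-x_i)/n_{i0}\}$. Then $u^T\Sigma u\le C/n$. In any direction, with $\dot\tau=(\dot\tau_0,\dot\tau_k)$,

$$
\begin{aligned}
u^T\dot\mu&=s_{(k)}\dot\tau_k-s_{(0)}\dot\tau_0,\\
u^T\Lambda\Sigma\mathbf e_j&=\tfrac12\rho s_j\{(1-2\mu_{(k)})\dot\tau_k-(1-2\mu_{(0)})\dot\tau_0\}+O(\|\dot\tau\|/n).
\end{aligned}
$$

By the Cauchy–Schwarz inequality, (S.1), and (S.3), both left sides have square at most $CI_*/n$. The two leading linear forms are independent, because $(1-2\mu)/s=-2\sinh(\tau/2)$ is injective in $\tau$ and $\tau_k\ne\tau_0$. Hence, $I_*\ge n\dot\gamma_k^2/C$ for large $n$. Condition (D4) and (3.2) give $V_{\rm SW}\le C/n$. ∎

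### S5. Proof of Theorem 3

*(i)* For $G(i)=k$, put $d_i=e(b_i,\tau_k)-e(a_i,\tau_0)$. Exchangeability of the correlation gives

$$
Ed_i=0,\qquad Ed_i^2=(1-\rho)\Big(\frac1{n_{i0}}+\frac1{n_{i1}}\Big),\qquad E\{(a_i-\mu_{(0)})d_i\}=-\frac{s_{(0)}(1-\rho)}{n_{i0}}. \tag{S.14}
$$

Thus, $\max_i|d_i|\le(\sum_id_i^2)^{1/2}=O_p(\sqrt{N/n})$. Also, $\tilde\alpha-\alpha=O_p(N^{-1/2})$.

On compact sets of $\tau$, the derivative $\partial e(b,\tau)/\partial\tau$ is negative, bounded, and bounded away from zero, uniformly in $b\in[0,1]$. With probability tending to one, all the equations in Step 1 therefore have unique solutions, and

$$\max_i|\tilde\beta_i-\gamma_{G(i)}|=O_p\{(N/n+1/N)^{1/2}\}.$$

The threshold in Step 2 tends to zero more slowly than this error. Since the effects are fixed and distinct, the partition is recovered with probability tending to one.

It now suffices to analyze least squares in the true subgroup $k$. There,

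$$b_i=\mathcal L_k(a_i)+s_{(k)}d_i,\qquad \mathcal L_k(a)=\mu_{(k)}+\frac{s_{(k)}}{s_{(0)}}(a-\mu_{(0)}).$$

The sample variance of the bounded variables $a_i$ converges in probability to $\rho s_{(0)}^2>0$. Because $|a_i-\mu_{(0)}|\le1$, both $d_i$ and $(a_i-\mu_{(0)})d_i$ have variance $O(1/n)$. By (S.14), their subgroup averages are $O_p\{(Nn)^{-1/2}+1/n\}=O_p\{(Nn)^{-1/2}\}$. The fitted slope and intercept therefore have errors of this order. Finally,

$$\mathcal L_k(1)=s_{(k)}(e^{\tau_k/2}+e^{-\alpha/2}),\qquad 1-\mathcal L_k(0)=s_{(k)}(e^{-\tau_k/2}+e^{\alpha/2}).$$

Both are positive, and their ratio is $e^{\gamma_k/2}$. This proves (i).

*(ii)* The matrix $R^{-1}$ is proportional to $I-\varrho11^T$, where $\varrho=\rho/\{1+(n-1)\rho\}$ and $1-n\varrho=O(1/n)$. At an oracle root, the equation for $\gamma_k$ reads

$$\sum_{G(i)=k}n_{i1}\Big[\varrho n_{i0}\{e(b_i,\hat\tau_k)-e(a_i,\hat\tau_0)\}+(1-n\varrho)e(b_i,\hat\tau_k)\Big]=0 .$$

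The weights $\varrho n_{i0}n_{i1}$ are all of order $n$. The function $e$ is affine in its first argument, and its $\tau$ derivative at $(\mu_{(l)},\tau_l)$ is $-s_{(l)}$. Consistency and (S.14) therefore give

$$
\{s_{(k)}+o_p(1)\}(\hat\tau_k-\tau_k)-\{s_{(0)}+o_p(1)\}(\hat\tau_0-\tau_0)=O_p\{(Nn)^{-1/2}\}. \tag{S.15}
$$

Next, combine the estimating equations in the direction $\dot\tau_l=1/\hat s_{(l)}$. This shows that the grand mean of the fitted Pearson residuals is zero. Let $\bar e$ be that grand mean at the true parameter. Expanding and using (S.15) gives $\hat\tau_l-\tau_l=\bar e/s_{(l)}+o_p(N^{-1/2})$ for every $l$.

The subject means of the true residuals are independent and bounded, with variance $\rho+(1-\rho)/n$. Hence, $\sqrt N\bar e\to\mathcal N(0,\rho)$. Since $\hat\gamma_k^{or}=\hat\tau_k-\hat\tau_0$, this proves (ii).

*Optimality.* Use the family (S.4) to move $\gamma_k$ by $\theta$. On a neighborhood of zero that does not depend on $n$, its success probabilities are uniformly Lipschitz in $\theta$ and bounded away from zero and one. The Kullback–Leibler divergence between the samples at $0$ and $\theta$ is therefore at most $CNn\theta^2$, even if the vectors $Y_i'$ are observed.

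Take $\theta=2c_0(Nn)^{-1/2}$, with $c_0$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The events that an estimator lies within distance less than $\theta/2$ of each of the two values are disjoint. Its two error probabilities therefore sum to at least $1/2$. ∎
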